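# Uniform Relative-Error Approximations for the False Alarm and Miss Probabilities of the Multiple-Antenna Sphericity Detector

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized likelihood ratio test (GLRT) with which an $n$-antenna receiver detects multiple primary user signals from $m\ge n$ complex Gaussian observations. We give one explicit approximation to the distribution of the GLRT statistic under both hypotheses, and bound its *relative* error in both tails. This error vanishes as $n\to\infty$, uniformly over $m\ge n$, all positive definite covariance matrices, and all thresholds up to $e$ times the population value of the statistic. When $n/m$ is bounded away from one, the error is $O(n^{-2}+m^{-1})$ throughout the lower tail, and this order is attained in the worst case. In the same regime, false alarm targets down to $e^{-cn^2}$ are met with relative error $O(n^{-2})$. We deduce a Gaussian limit theorem, with a rate, for every channel. For bounded, convergent and nondegenerate spectra with $n/m\to\bar c\in(0,1)$, we also obtain the exact asymptotics of the miss probability.

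## I. Introduction

A secondary user in a cognitive radio network must establish that the primary users (PUs) are silent before it transmits. A false alarm wastes spectrum and a miss causes interference, so both probabilities must be small. If the channel and noise level are unknown and there are at least as many PU signals as receive antennas, the GLRT is the classical sphericity test.

Morales-Jimenez, Louie, McKay and Chen [1] computed the moments of this statistic under both hypotheses. They proved that it is asymptotically Gaussian when no signal is present and $n/m\to\bar c\in(0,1)$. With signals present, they expanded its first three cumulants. The resulting Edgeworth approximations were validated by simulation, without error bounds.

More is known in statistics, mostly for real data. The null Gaussian limit extends to other growth rates [2], [3], and it is accompanied by moderate deviation principles [4] and by Edgeworth expansions with absolute error bounds [5], [6]. Non-null Gaussian limits follow from the theory of linear spectral statistics for well-conditioned or spiked covariances [7]–[9]. Han, Jiang and Shen [10] obtained a power formula whose absolute error vanishes uniformly over all covariances when $\limsup n/m<1$. Saddlepoint approximations have been developed for the null distribution [11] and for the power of several other tests [12]. Error exponents are known for the different GLRT used against a single source [13].

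Absolute error bounds do not resolve the miss probability, which at a fixed signal-to-noise ratio is typically exponentially small in $n^2$. We know of no earlier relative error bound for the non-null distribution that is uniform in the dimension and the covariance.

In this paper we prove such a bound. For large $n$, it covers the whole lower tail, the center and an explicit part of the upper tail, with no condition on the channel. It contains the Gaussian limit theorem of [1], supplies a rate, and extends that theorem to every channel and all $m\ge n$. It also gives exact asymptotics for the miss probability and a threshold rule of guaranteed relative accuracy.

The form of the approximation is classical. It is a Lugannani–Rice formula [14], obtained by integrating a joint saddlepoint density with Laplace's method, as is done for smooth functions of sample means in [15]–[17]. Our use of a Hessian norm follows the theory of self-concordant functions [18]. The Wishart transform and the decay of Gamma products were also used by Zhao [19], to obtain absolute error bounds for the log-determinant of a correlation matrix. Our contribution is the explicit formula for this detector and the control of its error, uniformly in dimension, covariance and threshold.

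## II. Problem Statement

Let $m\ge n\ge2$, and let $\mathbf X\in\mathbb C^{n\times m}$ have independent $\mathcal{CN}(\mathbf 0,\mathbf R)$ columns. With channel matrix $\mathbf H$ and noise level $N_0$, the hypotheses are

$$\mathcal H_0:\ \mathbf R=N_0\mathbf I_n,\qquad \mathcal H_1:\ \mathbf R=\mathbf H\mathbf H^\dagger+N_0\mathbf I_n. \tag{1}$$

The detector chooses $\mathcal H_1$ when

$$W=\frac{\operatorname{Tr}(\mathbf X\mathbf X^\dagger)/n}{\det(\mathbf X\mathbf X^\dagger)^{1/n}} \tag{2}$$

exceeds a threshold $\eta>1$. We allow any positive definite $\mathbf R$, with eigenvalues $y_1\le\dots\le y_n$. In particular, $\mathbf H$ may have any rank. The population value of $W$ is $\varrho=\operatorname{Tr}\mathbf R/(n\det(\mathbf R)^{1/n})\ge1$.

### A. False Alarm and Detection Probability

Let $F_W$ be the c.d.f. of $W$, and write $W_0$ and $W_1$ for $W$ under the two hypotheses. The false alarm probability is $P_{\rm FA}(\eta)=1-F_{W_0}(\eta)$, and the miss probability is $1-P_{\rm D}(\eta)=F_{W_1}(\eta)$.

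We write $\Phi$ and $\phi$ for the standard Gaussian c.d.f. and density, and $\psi$ for the digamma function. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

## III. C.d.f. of $W_0$ and $W_1$: Non-Asymptotic Analysis

### A. The Saddlepoint

The approximation is built from an auxiliary model with $b$ observations and covariance $(\mathbf R^{-1}+t\mathbf I_n)^{-1}$.

**Definition 1.** For $\theta=(b,t)\in\Theta=(n-1,\infty)\times(-1/y_n,\infty)$, let $s=b-m$, $d=b-n+1$, and

$$\lambda_i=\frac{y_i}{1+ty_i},\qquad \bar\lambda=\frac1n\sum_{i=1}^n\lambda_i,\qquad w=\frac{\lambda_n}{n\bar\lambda},\qquad q(t)=\frac1n\sum_{i=1}^n\frac1{1+ty_i},$$

$$\mu(b)=n\ln b-\sum_{j=0}^{n-1}\psi(b-j),\qquad D(t)=n\ln\bar\lambda-\sum_{i=1}^n\ln\lambda_i,$$

$$\sigma_0^2=\sum_{j=0}^{n-1}\psi'(b-j)-\frac nb,\qquad \sigma_1^2=\frac1b\sum_{i=1}^n\Big(\frac{\lambda_i}{\bar\lambda}-1\Big)^2,\qquad \sigma^2=\sigma_0^2+\sigma_1^2,$$

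$$\delta(\theta)=\frac1{d\sigma_0}+\min\{w,\,b^{-1/2}\}. \tag{3}$$

Set $\theta_0=(m,0)$ and $\bar\eta=\varrho\,e^{\mu(m)/n}$.

**Lemma 1.** For each $\eta>1$, exactly one point $\theta(\eta)\in\Theta$ satisfies

$$b\,q(t)=m,\qquad \mu(b)+D(t)=n\ln\eta. \tag{4}$$

Both of its coordinates decrease strictly with $\eta$, and $\theta(\bar\eta)=\theta_0$.

*Proof:* We have $\mu'=-\sigma_0^2<0$ (see (12)), and $\mu$ decreases from $\infty$ to $0$. Also $D'=-b\bar\lambda\sigma_1^2\le0$ and $D(\infty)=0$. Finally, $m/q(t)$ increases strictly from $0$ to $\infty$. Hence $\mu(m/q(t))+D(t)$ decreases strictly from $\infty$ to $0$ on the interval where $m/q(t)>n-1$. ∎

### B. C.d.f. Approximation

At the saddlepoint $\theta(\eta)$, define

$$\Lambda=m\ln\det(\mathbf I_n+t\mathbf R)+\sum_{j=0}^{n-1}\Big[s\,\psi(b-j)-\ln\frac{\Gamma(b-j)}{\Gamma(m-j)}\Big]-ns, \tag{5}$$

$$v=\frac mb\,\sigma^2-\frac sn\,\sigma_0^2\sigma_1^2,\qquad r=-\operatorname{sgn}(s)\sqrt{2\Lambda},\qquad u=-s\sqrt v, \tag{6}$$

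$$\hat F(\eta)=\Phi(r)+\phi(r)\Big(\frac1r-\frac1u\Big). \tag{7}$$

The Appendix shows that $\Lambda\ge0$, that $v>0$, and that (7) extends smoothly to $\eta=\bar\eta$. Evaluating $\hat F$ takes one monotone scalar root search and a few sums of $n$ terms.

**Theorem 1.** There are absolute constants $\varepsilon_*>0$ and $C$ with the following property. Let $m\ge n\ge2$, let $\mathbf R$ be positive definite, let $\eta>1$, and put $\varepsilon=\delta\big(\theta(\max\{\eta,\bar\eta\})\big)$. If $\varepsilon\le\varepsilon_*$, then

$$|\hat F(\eta)-F_W(\eta)|\le C\varepsilon^2\min\{F_W(\eta),\,1-F_W(\eta)\}. \tag{8}$$

*Proof:* See Appendices A–D.

In each of the following cases, the condition $\varepsilon\le\varepsilon_*$ holds for all large $n$, uniformly in the channel.

**Corollary 1.**

(i) For all $m\ge n$, all $\mathbf R$ and $1<\eta\le e\varrho$, we have $\varepsilon^2\le C/\ln n$. This range contains $(1,\bar\eta]$.

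(ii) Fix $\bar c<1$ and $1<a<e$. There are $n_0$ and $C'$, depending only on $\bar c$ and $a$, such that for $n\ge n_0$ and $n/m\le\bar c$,

$$\varepsilon^2\le C'\times\begin{cases} n^{-2}+\min\{m^{-1},(y_n/\operatorname{Tr}\mathbf R)^2\}, & \eta\le\bar\eta,\\ n^{-1}, & \eta\le a\varrho,\\ n^{-2}, & \eta\le a\ \text{ and }\ \mathbf R=N_0\mathbf I_n.\end{cases}$$

*Proof:* See Appendix E.

### C. Sharpness

Let $S(z)=\Gamma(z)e^zz^{1/2-z}/\sqrt{2\pi}$ and $\alpha=n^2/2$.

**Proposition 1.** Fix $m\ge n\ge2$.

(i) Under $\mathcal H_0$,

$$\lim_{\eta\downarrow1}\frac{\hat F}{F_W}=\frac{\Gamma(\alpha+\frac12)\,e^\alpha}{\sqrt{2\pi}\,\alpha^\alpha S(nm)}=1-\frac1{12n^2}-\frac1{12nm}+O(n^{-4}).$$

(ii) Along some sequence of covariances and thresholds $\eta<\bar\eta$,

$$\frac{\hat F}{F_W}\to S\Big(\frac{mn}{n-1}\Big)=1+\frac{n-1}{12nm}+O(m^{-2}).$$

(iii) Under $\mathcal H_0$,

$$\lim_{\eta\to\infty}\frac{1-\hat F}{1-F_W}=\frac e{\sqrt{2\pi}}\,\frac{S(n^2-n)}{S(nm)}.$$

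*Proof:* See Appendix F.

For large $n$ and $n/m\le\bar c$, the worst relative error of (7) in the lower tail therefore has exact order $n^{-2}+m^{-1}$. The limit in (iii) tends to $e/\sqrt{2\pi}\approx1.084$, so some upper restriction on $\eta$ is necessary. We do not claim that the rate $1/\ln n$ is sharp.

## IV. Asymptotic Analysis

Let $\ell(z)=1+\frac{1-z}z\ln(1-z)$, which increases from $0$ to $1$ on $(0,1)$. We have $\psi(z)=\int_{z-1}^z\ln\zeta\,\mathrm d\zeta+O(z^{-2})$ and $\psi'(z)=\ln\frac z{z-1}+O(z^{-3})$. Summing gives, uniformly for $n/b$ bounded away from one,

$$\mu(b)=n\,\ell(n/b)+O(n^{-1}),\qquad \sigma_0^2=-\ln(1-n/b)-n/b+O(n^{-2}). \tag{9}$$

### A. Gaussian Convergence of $W_0$ and $W_1$

**Theorem 2.** Let $\bar\sigma=\sigma(\theta_0)$. For all $m\ge n\ge2$ and all positive definite $\mathbf R$,

$$\sup_{\xi\in\mathbb R}\Big|\Pr\Big(\frac{n(W-\bar\eta)}{\bar\eta\,\bar\sigma}\le\xi\Big)-\Phi(\xi)\Big|\le C\,\delta(\theta_0).$$

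The right side is always $O((\ln n)^{-1/2})$. It is $O(n^{-1}+m^{-1/2})$ when $n/m\le\bar c<1$.

*Proof:* See Appendix G.

*Remark 1.* Under $\mathcal H_0$ with $n/m\to\bar c\in(0,1)$, Theorem 2 and (9) show that $n(W_0-e^{\ell(n/m)})$ has a centered Gaussian limit with variance $e^{2\ell(\bar c)}(-\ln(1-\bar c)-\bar c)$. This is [1, Thm. 2], with the centering evaluated at $n/m$. Centering at $\bar c$ additionally requires $n/m-\bar c=o(1/n)$.

### B. Miss Probability

*Assumption 1.* As $n\to\infty$, we have $n/m\to\bar c\in(0,1)$. The eigenvalues $y_i$ stay in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges to the law of a nonconstant random variable $Y$.

For $t\ge0$, define

$$\bar q(t)=\mathrm E\frac1{1+tY},\qquad \bar D(t)=\ln\mathrm E\frac Y{1+tY}-\mathrm E\ln\frac Y{1+tY}.$$

**Theorem 3.** Under Assumption 1, let $\eta$ be the threshold with $P_{\rm FA}(\eta)=\alpha_0$, where $\alpha_0\in(0,1)$ is fixed. Then

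$$1-P_{\rm D}(\eta)=\frac{e^{-\Lambda}}{s\sqrt{2\pi v}}\big(1+O(n^{-2})\big). \tag{10}$$

Moreover, if $\bar t$ is the unique positive root of $\ell(\bar c\,\bar q(t))+\bar D(t)=\ell(\bar c)$, then

$$-\frac{\ln(1-P_{\rm D})}{nm}\to\mathrm E\ln(1+\bar tY)+\int_1^{1/\bar q(\bar t)}\Big[\frac{\beta-1}{\bar c}\ln\frac\beta{\beta-\bar c}-1\Big]\mathrm d\beta>0. \tag{11}$$

*Proof:* See Appendix H.

The exponent (11) depends on the channel only through its limiting spectrum.

## V. Threshold Design

Let $\hat F_0$ denote (7) under $\mathcal H_0$. In this case $\mu(b)=n\ln\eta$, the first term of (5) equals $nm\ln(b/m)$, and $v=m\sigma_0^2/b$. For a false alarm target $\alpha_0$, take $\hat\eta$ to be the smallest solution of $1-\hat F_0(\eta)=\alpha_0$.

**Corollary 2.** Fix $\bar c<1$. There are positive $n_0,c',C'$, depending only on $\bar c$, such that the following holds for $n\ge n_0$, $n/m\le\bar c$ and $e^{-c'n^2}\le\alpha_0<1$. The threshold $\hat\eta$ exists, and for every channel,

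$$\Big|\frac{P_{\rm FA}(\hat\eta)}{\alpha_0}-1\Big|\le\frac{C'}{n^2},\qquad \Big|\frac{\hat F(\hat\eta)}{1-P_{\rm D}(\hat\eta)}-1\Big|\le\frac{C'}n,$$

where $\hat F$ is computed under $\mathcal H_1$.

*Proof:* See Appendix I.

## VI. Conclusion

For large arrays and Gaussian observations, one formula gives both error probabilities of the sphericity detector with small relative error, for every channel and over the threshold ranges of Corollary 1. The Gaussian limit, the miss exponent and the threshold rule all follow from it. We have not evaluated the constants, so the results give no numerical guarantee for a particular small array.

## Appendix

### A. Auxiliary Estimates

The recurrence for $\psi'$ gives

$$\sigma_0^2=\Sigma+n\chi,\qquad \Sigma=\sum_{l=1}^{n-1}\frac l{(d+l-1)^2},\qquad \chi=\sum_{j\ge0}\frac1{(b+j)^2(b+j+1)}\in\Big[\frac1{2b^2},\frac1{b^2}\Big]. \tag{12}$$

Thus $1\le d\sigma_0\le n$ and $1/n\le\delta\le2$. By decreasing $\varepsilon_*$, we may therefore assume in Appendices A–D that $n$ exceeds any given absolute constant.

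Put $\Delta=\sigma_0^2\sigma_1^2+(n/b)\sigma^2$. Let $\sigma_*^2=\sigma_0^2-d^{-2}$, and let $\Delta_*$ be $\Delta$ with $\sigma_0$ replaced by $\sigma_*$. For $n\ge4$, (12) gives $\sigma_0^2\le2\Sigma$ and $\sigma_*^2\le2(\Sigma-d^{-2})$. We also have

$$\frac{\max\{n,n^2w^2\}}b\le\sigma_1^2+\frac nb=\frac{\sum_i\lambda_i^2}{b\bar\lambda^2}\le\frac{n^2w}b. \tag{13}$$

For $h\in\mathbb R^2$, set $a_i=h_2\lambda_i-h_1/b$ and $\|h\|^2=\sigma_0^2h_1^2+b\sum_ia_i^2$.

**Lemma 2.** The following hold on $\Theta$.

(a) $\sigma_0^2\ge n^2/(2b^2)$. If $b\ge n$, then $\sigma_0^2\le n^2/(bd)$.

(b) $\sigma_*\ge cn/b$, $\ \sigma_*^2\le C\ln n$, and $(d+1)^2\sigma_*^2\ge c\ln n$.

(c) $\delta(b',t')\le\sqrt2\,\delta(b,t)$ whenever $b'\ge b$ and $t'\ge t$.

(d) If $\delta\le1/2$, then $\sigma_0\le2\sigma_*$ and $\sigma\le Cn\delta$.

(e) $|h_1|/d+\lambda_n|h_2|\le C\delta\|h\|$. In particular, $nw/b\le C\delta\sigma$.

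*Proof:* (a) Use (12), noting that $l/(d+l-1)\le n/b$ for $l\le n$ when $d\ge1$.

(b) For $2\le l<n$, use $l-1\le d+l-1\le\min\{b,(d+1)(l-1)\}$.

(c) The function $d^2\Sigma$ is nondecreasing in $b$, and $w$ is nonincreasing in $t$.

(d) The first claim follows from $d\sigma_0\ge2$. Next, $d\sigma_0^2\le Cn$, by (a) if $d\ge1$ and by (b) otherwise. Hence $\sigma_0\le Cn\delta$. Finally, $1/b\le2w$, so (13) gives $\sigma_1^2\le n^2\min\{1/b,2w^2\}$.

(e) We have $|h_1|\le\|h\|/\sigma_0$, so $|h_1|/d\le\delta\|h\|$ and $|h_1|/b\le\sqrt2\|h\|/n$. Since $|a_n|\le\|h\|/\sqrt b$, we get $\lambda_n|h_2|\le(b^{-1/2}+\sqrt2/n)\|h\|$. The average of the $a_i$ has modulus at most $\|h\|/\sqrt{nb}$, so also $\lambda_n|h_2|=nw\bar\lambda|h_2|\le Cw\|h\|$. For the last claim take $h=(1,1/(b\bar\lambda))$, whose norm is $\sigma$. ∎

Call a smooth function $G\ge0$ on $\Theta$ *regular* if

$$|\partial_b^i\partial_t^jG|\le Cd^{-i}\lambda_n^jG\qquad(i+j\le2).$$

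Nonnegative linear combinations preserve this bound with the same constant. Products of boundedly many regular functions are regular, as are fixed real powers of positive ones.

The functions $\lambda_i$ and $b+j$, for $j\ge1-n$, are regular. So is $\lambda_i-\lambda_j=(y_j^{-1}-y_i^{-1})\lambda_i\lambda_j$ for $i>j$. By (12) and the identities

$$\sigma_1^2=\frac{\sum_{i>j}(\lambda_i-\lambda_j)^2}{nb\bar\lambda^2},\qquad q=\frac1n\sum_i\frac{\lambda_i}{y_i},\qquad -\partial_tq=\frac1n\sum_i\frac{\lambda_i^2}{y_i},$$

the functions $\sigma_0^2,\sigma_1^2,\Delta,w,q$ are regular. So are the positive functions

$$\gamma=-\frac{\partial_tq}{q\bar\lambda},\qquad g=\gamma\sigma_0^2+\sigma_1^2.$$

On the box $\mathcal B(\theta)=\{|b'-b|\le d/2,\ |t'-t|\le1/(2\lambda_n)\}\subset\Theta$, both $d$ and $\lambda_n$ stay within a factor two of their values at $\theta$. Hence every regular function, and also $\delta$, varies there by a bounded factor.

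Consider a curve $\theta(\tau)$ with velocity $(\pm V_1,\pm V_2)$, where $V_1$ and $V_2$ are regular. Its *speed* $\nu=V_1/d+\lambda_nV_2$ is regular. For regular $G$, the chain rule gives

$$|\mathrm d^jG/\mathrm d\tau^j|\le C\nu^jG\qquad(j=1,2). \tag{14}$$

Starting from $\theta$, the curve stays in $\mathcal B(\theta)$ for time at least $c/\nu(\theta)$ in either direction.

### B. Joint Density of the Trace and Determinant

Let $A=\operatorname{Tr}(\mathbf X\mathbf X^\dagger)$ and $B=\ln\det(\mathbf X\mathbf X^\dagger)$. Put $P=n\ln(A/n)$ and $T=P-B=n\ln W$. The complex Wishart integral [20] gives

$$\mathrm E\,e^{sB-tA}=e^{K(\theta)-K(\theta_0)},\qquad K(\theta)=\sum_{j=0}^{n-1}\ln\Gamma(b-j)+b\sum_i\ln\lambda_i. \tag{15}$$

By analytic continuation, this holds whenever $\operatorname{Re}\theta\in\Theta$.

Let $\Pr_\theta$ be the law tilted by $e^{sB-tA}$. Under it, $A$ and $B$ have means

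$$\bar A=nb\bar\lambda,\qquad \bar B=\sum_j\psi(b-j)+\sum_i\ln\lambda_i.$$

The Hessian of $K$ is the quadratic form $\|h\|^2$, with determinant $(b\bar\lambda)^2\Delta$. More generally,

$$Q(\zeta):=\frac{\mathrm d^2}{\mathrm d\zeta^2}K(\theta+\zeta h)=h_1^2\,\sigma_0^2(b+\zeta h_1)+\sum_i\frac{b\,a_i^2}{(1+\zeta h_1/b)(1+\zeta h_2\lambda_i)^2}.$$

By (12) and Lemma 2(e), $Q$ is analytic on the disc $|\zeta|\le c/(\delta\|h\|)$, where

$$|Q(\zeta)|\le C\|h\|^2,\qquad Q(\zeta)\ge c\|h\|^2\ \text{ for real }\zeta. \tag{16}$$

At $(A,B)=(\bar A,\bar B)$, the pair $(P,T)$ takes the values $p=n\ln(b\bar\lambda)$ and $x=\mu(b)+D(t)$. Define

$$J=s\bar B-t\bar A-K(\theta)+K(\theta_0)\ge0.$$

Since $t\bar\lambda=1-q$, we have $J=\Lambda$ when $bq=m$. Direct differentiation, with $\mathrm dJ=s\,\mathrm d\bar B-t\,\mathrm d\bar A$, gives

$$\begin{aligned}\mathrm dx&=-\sigma_0^2\,\mathrm db-b\bar\lambda\sigma_1^2\,\mathrm dt,\\ \mathrm dp&=(n/b)\,\mathrm db-b\bar\lambda(\sigma_1^2+n/b)\,\mathrm dt,\\ \mathrm dJ&=(bq-m)\,\mathrm dp-s\,\mathrm dx.\end{aligned} \tag{17}$$

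The map $\theta\mapsto(p,x)$ is a diffeomorphism onto $\mathbb R\times(0,\infty)$. Indeed, its Jacobian has modulus $b\bar\lambda\Delta>0$. A level set of $x$ is the graph $b=\mu^{-1}(x-D(t))$ over the interval $\{t:D(t)<x\}$. Along it, $p$ decreases strictly and tends to $-\infty$ as $t\to\infty$. At the left endpoint either $b$ or $\bar\lambda$ diverges, so $p\to\infty$.

**Lemma 3.** The pair $(P,T)$ has a continuous density $f$. At the point $(p,x)$ corresponding to any $\theta\in\Theta$, we have $f\le Ce^{-J}/\sqrt{\Delta_*}$. If $\delta(\theta)$ is sufficiently small, then

$$f(p,x)=\frac{e^{-J}}{2\pi\sqrt\Delta}\big(1+O(\delta^2)\big).$$

*Proof:* Let $\varphi(h)$ be the characteristic function of $(B-\bar B,\bar A-A)$ under $\Pr_\theta$. We first show that

$$|\varphi(h)|\le(1+\delta^2\|h\|^2)^{-c/\delta^2}\qquad(h\in\mathbb R^2). \tag{18}$$

Put $\omega=h_1/b$. The product formula for $\Gamma$ and comparison with an integral give

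$$\ln\Big|\frac{\Gamma(b+\mathrm ih_1)}{\Gamma(b)}\Big|=-\frac12\sum_{j\ge0}\ln\Big(1+\frac{h_1^2}{(b+j)^2}\Big)\le\frac b2\ln(1+\omega^2)-b\omega\arctan\omega.$$

Adding $\ln|(1+\mathrm ih_2\lambda_i)^{-b-\mathrm ih_1}|$ to the right side yields

$$-b\int_\omega^{h_2\lambda_i}\frac{\zeta-\omega}{1+\zeta^2}\,\mathrm d\zeta\le-\frac b4\ln\Big(1+\frac{a_i^2}{1+\omega^2}\Big),$$

where we used $1+\zeta^2\le2(1+\omega^2+(\zeta-\omega)^2)$. By (15) and the recurrence for $\Gamma$,

$$-\ln|\varphi(h)|\ge\frac12\sum_{l=1}^{n-1}l\ln\Big(1+\frac{h_1^2}{(d+l-1)^2}\Big)+\frac b4\sum_i\ln\Big(1+\frac{a_i^2}{1+\omega^2}\Big). \tag{19}$$

Write $U_0=\sigma_0^2h_1^2$ and $U_1=b\sum_ia_i^2$. We use the inequality $\ln(1+\zeta)\ge(\zeta/Z)\ln(1+Z)$ for $0\le\zeta\le Z$. Since $h_1^2/d^2\le\delta^2U_0$, the first term of (19) is at least $\ln(1+\delta^2U_0)/(4\delta^2)$. This proves (18) if $U_0\ge U_1$.

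If $U_1>U_0$, Lemma 2(e) gives $a_i^2\le C\delta^2U_1$. The second term of (19) is then at least $c\delta^{-2}\ln(1+\delta^2U_1/(1+\omega^2))$. Since $\omega^2\le\delta^2U_0$,

$$(1+\delta^2U_0)\Big(1+\frac{\delta^2U_1}{1+\omega^2}\Big)\ge1+\delta^2\|h\|^2,$$

and (18) follows again.

Now discard the term $l=1$ in (19) and use $a_i^2\le U_1/b$. The same argument proves (18) with $\sigma_*$ replacing $\sigma_0$ in the norm, and with $\delta$ replaced by

$$\frac1{(d+1)\sigma_*}+b^{-1/2}\le\frac C{\sqrt{\ln n}}.$$

As $n$ is large, it follows that $\int|\varphi|\le C/(b\bar\lambda\sqrt{\Delta_*})$ for every $\theta$. All the tilted densities are therefore continuous. Fourier inversion, removal of the tilt, and $\mathrm dA/\mathrm dP=A/n$ give

$$f(p,x)=e^{-J}\,\frac{b\bar\lambda}{4\pi^2}\int_{\mathbb R^2}\varphi(h)\,\mathrm dh.$$

This proves the upper bound.

For $\|h\|\le c/\delta$, (16) and Cauchy's estimates give

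$$\ln\varphi(h)=-\tfrac12\|h\|^2-\tfrac{\mathrm i}6Q'(0)+O(\delta^2\|h\|^4),\qquad |Q'(0)|\le C\delta\|h\|^3.$$

Hence

$$\varphi(h)=e^{-\|h\|^2/2}\big(1-\tfrac{\mathrm i}6Q'(0)\big)+O\big(\delta^2(\|h\|^4+\|h\|^6)e^{-\|h\|^2/4}\big).$$

The term $Q'(0)$ is odd in $h$ and integrates to zero. In coordinates where $\|h\|$ is Euclidean, (18) bounds the integral over $\|h\|>c/\delta$ by $Ce^{-c/\delta^2}$. Thus $\int\varphi=2\pi(1+O(\delta^2))/(b\bar\lambda\sqrt\Delta)$. ∎

### C. Density of $T$

Parametrize the saddlepoint curve $bq=m$ by $x$, and let $x_0=n\ln\bar\eta$. Primes on quantities along this curve denote $\mathrm d/\mathrm dx$. On the curve $tb\bar\lambda=s$. Combining this with $-\partial_tq=\frac1n\sum_i\lambda_i(1-t\lambda_i)$ and (17) gives

$$\begin{gathered}\gamma=1-\frac{sb\sigma_1^2}{mn},\qquad v=qg>0,\\ b'=-\frac\gamma g,\qquad t'=-\frac1{b\bar\lambda g},\qquad \Lambda'=-s,\qquad \Lambda''=\frac\gamma g.\end{gathered} \tag{20}$$

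So $v$ and $\Lambda''$ are restrictions of regular functions, and the curve has speed $\nu_x=(\gamma/d+nw/b)/g$. Put

$$z=|s|\sigma,\qquad L=1+\delta z.$$

**Lemma 4.** At a saddlepoint with $\delta\le1/2$,

$$g\ge\frac{\sigma^2}3,\qquad v\le CL\sigma^2,\qquad \Lambda''\le\frac{CL}{\sigma^2},\qquad \nu_x\le\frac{C\delta\sqrt L}\sigma,\qquad \Lambda\ge\frac{cz^2}L.$$

Consequently, $|u|/|r|^3\le CL^2/z^2$ when $s\ne0$.

*Proof:* The first bound is clear if $\gamma\ge1/2$. Otherwise $0<s<d$ and $b>n$, so (20) and Lemma 2(a) give

$$\sigma_1^2>\frac{mn}{2sb}\ge\frac{n^2}{2db}\ge\frac{\sigma_0^2}2.$$

Hence $g\ge\sigma_1^2\ge\sigma^2/3$.

For $s\ge0$, we have $\gamma\le1$ and $v\le\sigma^2$. For $s<0$, both $\gamma$ and $v/\sigma^2$ are at most $1+|s|/d+|s|\sigma^2/n$, which is at most $CL$ by Lemma 2(d). This proves the bounds on $v$ and $\Lambda''$.

Lemma 2(e) gives $\nu_x\le C\delta(\gamma\sigma_0+\sigma)/g$. Together with $\gamma\sigma_0\le\sqrt{\gamma g}$, this proves the bound on $\nu_x$.

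Finally, $h=\theta_0-\theta=-s(1,1/(b\bar\lambda))$ has norm $z$, and $\Lambda=\int_0^1(1-\zeta)Q(\zeta)\,\mathrm d\zeta$. Here $Q\ge0$ by convexity of $K$, and $Q\ge cz^2$ on $[0,c/L]$ by (16). ∎

**Lemma 5.** Let $x=n\ln\eta$, and let $\varepsilon$ be as in Theorem 1. If $\varepsilon$ is sufficiently small, then

$$f_T(x):=\int_{\mathbb R}f(p,x)\,\mathrm dp=\frac{e^{-\Lambda}}{\sqrt{2\pi v}}\big(1+O(\varepsilon^2)\big).$$

*Proof:* Let a dot denote $\mathrm d/\mathrm dp$ at fixed $x$. By (17),

$$\dot b=\frac{\sigma_1^2}\Delta,\qquad \dot t=-\frac{\sigma_0^2}{b\bar\lambda\Delta},\qquad \dot J=bq-m,\qquad \ddot J=\frac{qg}\Delta>0. \tag{21}$$

Thus $J$ is convex in $p$, and it attains its minimum $\Lambda$ at the saddlepoint. Let $\hat p$ be the value of $p$ there, and let $\kappa^2=v/\Delta$ be the value of $\ddot J$. Put $\xi=\kappa(p-\hat p)$.

*Speed at the saddlepoint.* Lemma 2(c) and the monotonicity of $w$ give $\delta\le\sqrt2\varepsilon$ and $\min\{w,m^{-1/2}\}\le\varepsilon$. The level curve has speed $\nu_p=(\sigma_1^2/d+nw\sigma_0^2/b)/\Delta$. Lemma 4 gives $v\ge m\sigma^2/(3b)$. Moreover, $\Delta$ is at least each of $\sigma_1^2(\sigma_0^2+n/b)$ and $\sigma_0^2(\sigma_1^2+n/b)$. Therefore

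$$\frac{\nu_p^2}{\kappa^2}\le\frac{6b}{md^2(\sigma_0^2+n/b)}+\frac{6n^2w^2}{mb(\sigma_1^2+n/b)}.$$

If $b\le2m$, the first term is at most $12\delta^2$. Otherwise $d\ge b/2$, and it is at most $24/(mn)\le24\delta^2$. By (13), the second term is at most $6\min\{1/m,w^2\}$. Hence $\nu_p\le C\varepsilon\kappa$.

*Central part.* For $|\xi|\le c/\varepsilon$, the level curve stays in the box around the saddlepoint. Apply (14) to $\ddot J$ and $\Delta^{-1/2}$, and use Lemma 3. For some constants $\beta_1,\beta_3=O(\varepsilon)$, we obtain

$$f\,\mathrm dp=\frac{e^{-\Lambda}}{2\pi\sqrt v}\,e^{-\xi^2/2+\beta_3\xi^3+O(\varepsilon^2\xi^4)}\big(1+\beta_1\xi+O(\varepsilon^2(1+\xi^2))\big)\,\mathrm d\xi.$$

For small $c$, the exponent $\Lambda-J$ is at most $-\xi^2/4$ on this range. The terms of first order in $\varepsilon$ are odd, so the integral over the range equals $e^{-\Lambda}(2\pi v)^{-1/2}(1+O(\varepsilon^2))$.

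*Tails.* Convexity gives $J-\Lambda\ge c|\xi|/\varepsilon$ outside the central range. It remains to control $\Delta_*$ along the whole level curve.

By (21), $\dot b\le1/(\sigma_0^2+n/b)$. If $b\ge2n$, then $\dot b/(d+1)\le2/n$. If $b<2n$, then $\sigma_*\ge c$, and Lemma 2(b) gives $\dot b/(d+1)\le C/\sqrt{\ln n}$. Also, by (13),

$$\lambda_n|\dot t|\le\frac{nw/b}{\sigma_1^2+n/b}\le n^{-1/2}.$$

The term $l=1$ of (12) is absent from $\Delta_*$, so $|\partial_b\ln\Delta_*|\le C/(d+1)$, while $|\partial_t\ln\Delta_*|\le C\lambda_n$. Hence $|\mathrm d\ln\Delta_*/\mathrm dp|\le C/\sqrt{\ln n}$ everywhere.

At the saddlepoint, $\Delta_*\ge\Delta/4$ and

$$\kappa^2\ge\frac m{3(b\sigma_0^2+n)}\ge\frac c{\ln n}.$$

The last step uses Lemma 2(a) if $b\ge2n$, and Lemma 2(b),(d) otherwise. Thus $|\mathrm d\ln\Delta_*/\mathrm d\xi|\le C$. On the tails, Lemma 3 now gives

$$f\,\mathrm dp\le Ce^{-\Lambda}v^{-1/2}e^{C|\xi|-c|\xi|/\varepsilon}\,\mathrm d\xi.$$

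For small $\varepsilon$, this contributes $O(\varepsilon^2e^{-\Lambda}v^{-1/2})$. ∎

### D. Proof of Theorem 1

Regard $\hat F$ as a function of $x$, and put $\Omega=1/r-1/u$. Since $rr'=\Lambda'=u/\sqrt v$,

$$\hat F'=\frac{e^{-\Lambda}}{\sqrt{2\pi v}}\big(1+\sqrt v\,\Omega'\big). \tag{22}$$

**Lemma 6.** The function $\Omega$ extends smoothly to $x_0$. If $\delta\le1/2$, then $\sqrt v\,|\Omega'|\le C\delta^2$. If in addition $\delta z\le c_0$, where $c_0$ is a small absolute constant, then $|\Omega|\le C\delta$.

*Proof:* Suppose first that $\delta z>c_0$, so that $L\le C\delta z$. We have

$$\sqrt v\,\Omega'=-\frac u{r^3}+\frac{\Lambda''}{s^2}-\frac{v'}{2vs}.$$

By Lemma 4 and (14), the three terms are $O(L^2/z^2)$, $O(L/z^2)$ and $O(\delta\sqrt L/z)$. Each is $O(\delta^2)$.

For the other case, write $\tau=x-x_0$ and

$$I_1=\int_0^1\Lambda''(x_0+\zeta\tau)\,\mathrm d\zeta,\qquad I_2=2\int_0^1(1-\zeta)\Lambda''(x_0+\zeta\tau)\,\mathrm d\zeta.$$

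Then $\Omega=G(\tau)/\tau$, where $G=I_2^{-1/2}-I_1^{-1}v^{-1/2}$. At $x_0$ we have $v\Lambda''=1$, so $G(0)=0$. Hence $\Omega=\int_0^1G'(\zeta\tau)\,\mathrm d\zeta$, which is smooth.

If $\delta z\le c_0$, Lemma 2(e) places $\theta_0$ in $\mathcal B(\theta)$. Both coordinates are monotone along the saddlepoint curve, so the arc from $\theta_0$ to $\theta$ also lies in this box. On the arc, $v\asymp1/\Lambda''\asymp\sigma^2$ and $\nu_x\le C\delta/\sigma$. By (14), $|G^{(j)}|\le C\sigma(\delta/\sigma)^j$ for $j=1,2$. Both bounds follow. ∎

*Lower tail.* For all $x\le x_0$, we have $\varepsilon=\delta(\theta_0)$ and $\delta\le\sqrt2\varepsilon$. Lemmas 5 and 6 and (22) give

$$\hat F'=f_T\,(1+O(\varepsilon^2))\qquad\text{on }(0,x_0].$$

In particular, $\hat F(0+)$ exists. We show that it is zero.

Lemma 2(a) gives $x\ge\mu(b)\ge n^2/(2b)$. Thus $s$ is not integrable at $x=0$, and $r\to-\infty$ there. Consequently $\hat F=\phi(r)/|u|+o(1)$, so $\hat F(0+)\ge0$. A positive limit would make $e^{-\Lambda}/\sqrt{2\pi v}=s\phi(r)/|u|$ nonintegrable, contrary to Lemma 5.

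Since $T>0$ almost surely, integration gives

$$\hat F(x)=\Pr(T\le x)\,(1+O(\varepsilon^2))\qquad(x\le x_0).$$

*Upper tail.* For $x\ge x_0$, we have $s\le0$ and $\varepsilon=\delta$. Put $Z=(A-\bar A)/(b\bar\lambda)-(B-\bar B)$. Concavity of the logarithm gives $T\le x+Z$. The density of $\Pr$ with respect to $\Pr_\theta$ is $e^{-\Lambda+sZ}$. Therefore

$$\Pr(T>x)\le e^{-\Lambda(x)}\qquad(x\ge x_0). \tag{23}$$

Keep $\sigma,\delta,z,L$ at their values at $x$, and set $x_1=x+c\sigma/(\delta\sqrt L)$. By Lemma 4, the saddlepoint stays in $\mathcal B(\theta)$ on $[x,x_1]$. Since $\gamma\ge1$ and $q\ge1$, on this interval

$$c\le\sigma^2\Lambda''\le CL,\qquad c\le v/\sigma^2\le CL,\qquad \hat F'=f_T\,(1+O(\delta^2)).$$

Treating $\delta z\le1$ and $\delta z>1$ separately, we get

$$\Lambda(x_1)-\Lambda(x)\ge c\Big(\frac z{\delta\sqrt L}+\frac1{\delta^2L}\Big)\ge\frac{c\sqrt L}{\delta^2}.$$

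Thus $r(x_1)\ge1$, and convexity of $\Lambda$ gives $u(x_1)\ge cL/\delta\ge1$. By (7) and (23),

$$\Pr(T>x_1)+|1-\hat F(x_1)|\le Ce^{-\Lambda(x)}e^{-c\sqrt L/\delta^2}.$$

For small $\delta$, the interval $[x,x+\sigma/(1+z)]$ lies in $[x,x_1]$, and $\Lambda$ increases on it by at most $C$. Lemma 5 therefore gives

$$\Pr(T>x)\ge ce^{-\Lambda(x)}(1+z)^{-3/2}\ge ce^{-\Lambda(x)}(\delta/L)^{3/2}.$$

The two remainders at $x_1$ are thus $O(\delta^2)\Pr(T>x)$. Integrating $\hat F'$ over $[x,x_1]$ yields

$$1-\hat F(x)=\Pr(T>x)\,(1+O(\varepsilon^2))\qquad(x\ge x_0).$$

In both cases $\delta(\theta_0)\le\sqrt2\varepsilon$. The lower-tail estimate and Lemma 6 then give $\Pr(T\le x_0)=1/2+O(\varepsilon)$. So the tail opposite to the one estimated has probability at least $1/4$, and (8) follows. ∎

### E. Proof of Corollary 1

The quantity $\varepsilon$ is evaluated either at $\theta_0$ or at a saddlepoint with $t<0$. In the second case $D(t)\ge D(0)=n\ln\varrho$, so $\mu(b)\le n\ln(\eta/\varrho)$.

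(i) The identity $\sum_{j=1}^n\psi(j)=n\psi(n+1)-n$ gives $n-1<\mu(n)<n$. Hence $\bar\eta<e\varrho$. Since $-\mu'\ge d^{-2}$, we also have $\mu(n-\frac12)\ge\mu(n)+1>n$. Thus $d>1/2$, and Lemma 2(b) gives the claim. For bounded $n$, use $\delta\le2$.

(ii) Choose $c_1\in(\bar c,1)$ with $\ell(c_1)>\ln a$. By (9), $b\ge n/c_1$ for large $n$ in all three cases. Lemma 2(a) then gives $d\sigma_0\ge(1-c_1)n/\sqrt2$. The three bounds follow from (3), because $w=y_n/\operatorname{Tr}\mathbf R$ at $\theta_0$, $b\ge n$, and $w=1/n$ under $\mathcal H_0$. ∎

### F. Proof of Proposition 1

We repeatedly use $|\Phi(-|r|)-\phi(r)/|r||\le\phi(r)/|r|^3$.

Under $\mathcal H_0$, the statistic $W$ is independent of $A$. Hence (15) and Gauss's multiplication formula give the classical identity

$$M(s):=\mathrm E\,e^{-sT}=\frac{n^{ns}\Gamma(nm)}{\Gamma(nb)}\prod_{j=0}^{n-1}\frac{\Gamma(b-j)}{\Gamma(m-j)}=\prod_{j=1}^{n-1}\frac{\Gamma(b-j)\,\Gamma(m+j/n)}{\Gamma(m-j)\,\Gamma(b+j/n)}.$$

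So $e^{-T}$ is distributed as a product of independent $\mathrm{Beta}(m-j,j+j/n)$ variables. Substitution in (5) and (6) gives

$$\frac{\phi(r)}{|u|}=\frac{S(nb)}{S(nm)}\,\frac{M(s)e^{sx}}{\sqrt{2\pi}\,|s|\sigma_0}. \tag{24}$$

(i) As $x\to0$, we have $sx\to\alpha$, $s\sigma_0\to\sqrt\alpha$, $u\to0$ and $r\to-\infty$. Thus $\hat F\sim\phi(r)/|u|$. Also, $M(s)$ is asymptotic to a constant times $s^{1/2-\alpha}$. Karamata's Tauberian theorem gives

$$\Pr(T\le x)\sim\frac{M(1/x)}{\Gamma(\alpha+\frac12)}\sim\frac{\alpha^{\alpha-1/2}M(s)}{\Gamma(\alpha+\frac12)}.$$

Compare this with (24) and apply Stirling's series.

(ii) Take eigenvalues $1,\dots,1,y$ and the saddlepoint with $t=\tau/y$, where $\tau>0$. First let $y\to\infty$. By Bartlett's decomposition, with independent $G_j\sim\mathrm{Gamma}(m-j)$,

$$F_W\to\Pr\Big(G_0^{\,n-1}\le e^\xi\prod_{j=1}^{n-1}G_j\Big),\qquad \xi=\mu(b)-(n-1)\ln(1+\tau).$$

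In this limit, $b=mn/(n-1+(1+\tau)^{-1})$ and $\sigma_1^2=n(n-1)/b$.

Now let $\tau\to\infty$, so that $s=m/(n-1)+O(1/\tau)$. The probability $\Pr(G_0\le\zeta)$ is bounded by $\zeta^m/m!$, and is asymptotic to it as $\zeta\to0$. By dominated convergence, the limit of $F_W$ is asymptotic to

$$\frac{e^{s\xi}}{m!}\prod_{j=1}^{n-1}\frac{\Gamma(b-j)}{\Gamma(m-j)}.$$

Meanwhile, $|u|\sim m/\sqrt b$ and

$$\Lambda=-s\xi+b\ln b-b-\sum_{j=0}^{n-1}\ln\frac{\Gamma(b-j)}{\Gamma(m-j)}+o(1).$$

Since $\hat F\sim\phi(r)/|u|$, the iterated limit of $\hat F/F_W$ is $S(mn/(n-1))$. A diagonal sequence attains it.

(iii) Put $d_0=m-n+1$. The factor $j=n-1$ of the Beta product contains an independent $\mathrm{Beta}(d_0,1)$ factor. Thus $T$ is distributed as an exponential variable of rate $d_0$ plus an independent variable $T_*\ge0$ with $\mathrm Ee^{d_0T_*}<\infty$. As $x\to\infty$,

$$\Pr(T>x)\sim e^{-d_0x}\,\mathrm Ee^{d_0T_*}\sim e^{-d_0x}M(s)\,d/d_0.$$

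In this limit, $s=d-d_0\to-d_0$, $xd\to1$, $\sigma_0d\to1$ and $u/r^3\to0$. Comparison with (24) completes the proof. ∎

### G. Proof of Theorem 2

We may assume that $\delta_0=\delta(\theta_0)$ is small, since otherwise the bound is trivial. Let $|\xi|\le c/\delta_0$. The event in the theorem is $\{T\le x_0+\bar\sigma\tilde\xi\}$, where, by Lemma 2(d),

$$\tilde\xi=\frac n{\bar\sigma}\ln\Big(1+\frac{\bar\sigma\xi}n\Big)=\xi\big(1+O(\delta_0|\xi|)\big).$$

By Lemma 4, the saddlepoint stays in $\mathcal B(\theta_0)$ on this range, and (14) gives $\bar\sigma^2\Lambda''=1+O(\delta_0|\xi|)$. Hence $r=\xi(1+O(\delta_0|\xi|))$ and $z\le C|\xi|$.

For small $c$, Lemma 6 gives $\Omega=O(\delta_0)$. By Theorem 1, the probability equals $\Phi(r)+O(\delta_0)=\Phi(\xi)+O(\delta_0)$. Monotonicity extends the bound to all $\xi$. The stated rates follow from Corollary 1. ∎

### H. Proof of Theorem 3

Here constants may depend on the data of Assumption 1 and on $\alpha_0$. Theorem 2 under $\mathcal H_0$ gives $\ln\eta\to\ell(\bar c)$. By (9), for each $t\ge0$,

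$$\frac{\mu(m/q(t))+D(t)}n\to\ell(\bar c\,\bar q(t))+\bar D(t).$$

The limit is continuous and decreases strictly to zero. It starts above $\ell(\bar c)$, because $Y$ is nonconstant. Hence $\bar t$ exists and is unique, and monotonicity implies that the saddlepoint satisfies $t\to\bar t$.

It follows that $\eta<\bar\eta$ for large $n$, and that $s\asymp n$, $\sigma\asymp1$, $v\asymp1$ and $\delta\asymp\varepsilon\asymp1/n$. Lemma 4 gives $\Lambda\ge cn^2$ and $|u|/|r|^3=O(n^{-2})$. Therefore $\hat F=\phi(r)|u|^{-1}(1+O(n^{-2}))$, and Theorem 1 proves (10).

The terms of (5) after the first sum to

$$\int_m^b\Big[(\zeta-m)\sum_{j=0}^{n-1}\psi'(\zeta-j)-n\Big]\mathrm d\zeta.$$

Substituting $\zeta=m\beta$ and using (9) gives the limit in (11). It is positive because $\Lambda\ge cn^2$. ∎

### I. Proof of Corollary 2

Here constants depend on $\bar c$. Let $c_1=(1+\bar c)/2$ and $\eta_1=e^{\mu(n/c_1)/n}$. By (9), $\eta_1\to e^{\ell(c_1)}<e$.

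At the null saddlepoint for $\eta_1$, we have $-s\ge cn$, $\sigma\ge c$ and $\delta\le C/n$. Lemma 4 and (23) give $P_{\rm FA}(\eta_1)\le e^{-cn^2}$, and Theorem 1 gives $1-\hat F_0(\eta_1)\le2e^{-cn^2}$.

The function $\hat F_0$ is continuous and tends to zero as $\eta\downarrow1$. So, for $c'$ small and $n$ large, $\hat\eta$ exists and $\hat\eta\le\eta_1$. Since $\varrho\ge1$, both claims follow from Theorem 1 and Corollary 1(ii). ∎
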